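# Differentially Private Decentralized Optimization with Optimal Privacy Leakage Frequency

Claude

*Autonomous unpublished manuscript*

**Abstract.** The privacy leakage frequency (PLF) of a decentralized algorithm is the largest number of times that one agent publishes information about its data. Wang, Guo, Yang and Shi introduced this measure together with a linearly convergent relay algorithm. They asked for the optimal PLF under optimal privacy protection and parallel computation. We answer this question, up to absolute constants, for high-dimensional convex problems with a strongly convex regularizer. Our algorithm, DP-CARE, attains the optimal PLF, privacy budget and number of parallel rounds at the same time. Its main device is a martingale weighting that puts a hard cap on the activations of each agent and keeps the gradient estimator unbiased. The matching lower bound on the PLF allows arbitrary messages and arbitrary local computation. Under quadratic growth alone, we prove linear convergence with PLF $O(\ln(1/\varepsilon)/\ln(1+\sqrt{n/\kappa})+\ln n)$, for $n$ agents and condition number $\kappa$.

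## I. Introduction

In decentralized optimization, agents fit a common model while their datasets stay local. Their messages can nevertheless reveal individual records [2]. Differential privacy limits this risk by adding noise, so a designer must decide how much noise to add and how often each agent should speak.

Wang, Guo, Yang and Shi [1] formalized the second question through the PLF. Their algorithm DP-RECAL passes a baton along a random walk. Their Theorem 3 states linear convergence under metric subregularity, given a deterministic bound on the time between two activations of an agent. Their Theorem 4 gives a privacy budget that is exponential in the PLF. For least squares with fixed conditioning, they report PLF $O(\ln(1/\varepsilon))$ and $O(n\ln(1/\varepsilon))$ sequential iterations. They leave open the optimal PLF and its compatibility with optimal privacy and parallel computation.

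Other work addresses parts of this problem. Accelerated private methods [4], [5] reach the optimal error up to logarithms when all agents answer in every round. Their PLF then equals their number of rounds, which is $\widetilde O(\sqrt\kappa)$. Random walks amplify privacy against an adversary who sees only some messages [6], and [7] studies the number of transmitted bits.

Accelerated variance reduction needs $O((n+\sqrt{n\kappa})\ln(1/\varepsilon))$ gradient evaluations [8], [9]. Kulunchakov and Mairal [10] made it robust to noise, and theirs is the closest upper bound to ours. Without noise, a factor $\ln(n/\kappa)$ can be saved when $n\gg\kappa$ [11], and oracle lower bounds are given in [12]. These results count total work, whereas the PLF counts the work of the busiest agent. Random reshuffling balances the load, but it is sequential; see [13] for recent rates. Moreover, oracle lower bounds do not cover agents that may publish any private summary of their data.

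In this paper we propose the differentially private capped accelerated relay algorithm (DP-CARE). Suppose that each agent holds $m$ convex, $c$-Lipschitz, $L$-smooth losses on $\mathbb R^q$, and that the regularizer is $\mu$-strongly convex. For the target $\mu\,\mathbb E\|\hat x-x^*\|^2\le\varepsilon$, put

$$
\kappa=\frac L\mu,\qquad s=\frac\kappa n,\qquad A=\frac{c^2}{\mu n\varepsilon},\qquad \rho_*=\frac{qc^2}{\mu nm^2\varepsilon},
$$

$$
\Phi(A,s)=\begin{cases}1+\dfrac{\ln A}{\ln(e/s)},&s\le1,\\[2mm] \sqrt s\,\ln(eA/s),&1\le s\le A,\\[1mm] \sqrt A,&s\ge A.\end{cases}
$$

Our results are the following.

- For $A\ge3$, DP-CARE has PLF $O(\Phi(A,s))$ on every run, uses $O(\Phi(nA,\kappa))$ rounds, and has budget $O(\rho_*)$ in zero-concentrated differential privacy (Theorems 2 and 3).
- In high dimension, no private algorithm has a PLF or a number of rounds of smaller order. The budget is optimal whenever $\rho_*\le q$ (Theorem 4).
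- Under quadratic growth, DP-CARE converges linearly with the same budget and with the optimal asymptotic rate per activation (Theorem 1).

For example, if $\kappa\le n^{0.9}$ and $A$ is polynomial in $n$, a constant PLF suffices. For nonsmooth losses, the PLF is smaller by a factor of order $\sqrt n$ than that of any private method in which all agents speak in every round.

*Organization:* Section II sets up the problem and Section III describes DP-CARE. Sections IV and V analyze convergence and privacy. Section VI gives lower bounds and comparisons, and Section VII concludes. Longer proofs are in the appendices.

*Notations:* $\|\cdot\|$ is the Euclidean norm. The symbols $C$, $O(\cdot)$, $\lesssim$ and $\asymp$ involve only absolute constants. We write $D_g(x,y)=g(x)-g(y)-\langle\nabla g(y),x-y\rangle$. If $g$ is convex and $M$-smooth, then

$$\|\nabla g(x)-\nabla g(y)\|^2\le2MD_g(x,y).\tag{1}$$

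The Moreau envelope of a convex $c$-Lipschitz function $g$ is $g^{[\beta]}(x)=\min_z\{g(z)+\frac\beta2\|x-z\|^2\}$. It is convex, $c$-Lipschitz and $\beta$-smooth. Its gradient is $\beta(x-\operatorname{prox}_{g/\beta}x)$, and $g-c^2/(2\beta)\le g^{[\beta]}\le g$.

## II. Problem formulation

### A. Optimization model

There are $n\ge2$ agents on a connected graph. They solve

$$\min_{x\in\mathbb R^q}F(x)=f(x)+r(x),\qquad f=\frac1n\sum_{i=1}^nf_i,\qquad f_i=\frac1m\sum_{k=1}^m\ell_{ik}.$$

We identify a private record with its loss $\ell_{ik}$. The regularizer $r$ is public, proper, closed and convex. The solution set $X^*$ is nonempty, and $F^*$ is the optimal value.

**Assumption 1.** Each loss is convex, $c$-Lipschitz and $L$-smooth on $\mathbb R^q$. Here $\mu\le L\le\infty$, and $L=\infty$ means that no smoothness is assumed.

We use one of the next two assumptions. The second implies the first.

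**Assumption 2.** $F(x)-F^*\ge\frac\mu2\operatorname{dist}^2(x,X^*)$ for all $x$.

**Assumption 3.** The function $r$ is $\mu$-strongly convex. In this case $X^*=\{x^*\}$.

*Remark 1.* Assumption 2 is a global counterpart of the hypothesis in [1]. At a consensual point with multipliers $\nabla f_i(x)$, the saddle subdifferential of [1] equals $\{0\}\times n\partial F(x)\times\{0\}$. Its metric subregularity therefore implies that of $\partial F$, which is equivalent to local quadratic growth [14]. Assumption 3 covers the elastic-net regularizer used in the experiments of [1].

### B. Threat model

An algorithm proceeds in rounds. In each round, the earlier messages and public coins select a set of agents. Each selected agent publishes a message, computed from its own data, its own randomness and the earlier rounds. The adversary sees the whole transcript, which includes the public coins and the output $\hat x$.

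Message length and local computation are unrestricted. By conditioning, we may regard each message as drawn from a kernel that depends only on the sender's data and the preceding transcript.

### C. Differential privacy

**Definition 1** [3]. An algorithm is $\rho$-zCDP if, for any two inputs differing in one record and every $\alpha>1$, the Rényi divergence of order $\alpha$ between the transcripts is at most $\alpha\rho$. We call $\rho$ the privacy budget.

**Proposition 1** [3].

1. Adding $\mathcal N(0,\sigma^2I)$ to a query of Euclidean sensitivity $S$ is $S^2/(2\sigma^2)$-zCDP.
2. Budgets add under adaptive composition and are preserved by post-processing.
3. Under $\rho$-zCDP, inputs differing in $k$ records give Kullback–Leibler divergence at most $k^2\rho$.
4. $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-differential privacy.

### D. Privacy leakage frequency

**Definition 2** [1]. An agent is *activated* when it consults its data and publishes a message. The PLF is the largest number of activations of one agent. Forwarding or combining published information is not an activation.

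All our bounds on the PLF and on the number of rounds refer to the worst run. We will use three elementary properties of $\Phi$ for $A\ge1$. First, $\Phi(A,s)\le2\sqrt A$. Second, $\Phi(A,s)\gtrsim1+\ln A$ when $s\gtrsim1$. Third, changing either argument by a bounded factor changes $\Phi$ by a bounded factor.

## III. DP-CARE

### A. Algorithm construction

The algorithm has two modes.

- **Mode G** is for Assumption 2 with $L<\infty$. It takes a public point $x^0$ and a public bound $\Delta\ge F(x^0)-F^*$. We require $\varepsilon\le\Delta\min\{1/2,s\}$ and set $j_0=0$ and $\kappa_j=\kappa$.
- **Mode S** is for Assumption 3. We require $A\ge3$ and set $x^0=\arg\min r$, $\Delta=c^2/\mu$, $j_0=\lfloor\log_2\min\{\kappa,n\}\rfloor$ and $\kappa_j=\min\{\kappa,2^j\}$.

There are $J=\lceil\log_2(\Delta/\varepsilon)\rceil$ *levels*. Level $j$ has target error $\varepsilon_j=2^{-j}\Delta$, so $\varepsilon/2<\varepsilon_J\le\varepsilon$. It uses $h_i=f_i$ if $\kappa_j=\kappa$, and $h_i=f_i^{[\mu\kappa_j]}$ otherwise. Put

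$$a=\frac1{4\sqrt{\kappa_j}},\qquad \eta=\frac1{2\mu\sqrt{\kappa_j}},\qquad M=4\mu\kappa_j .$$

Starting from $x_0=z_0=x^{j-1}$, level $j$ performs the following steps for $t=1,\dots,T$:

$$
\begin{aligned}
y_t&=(1-a-d)x_{t-1}+d\,\tilde x_t+az_{t-1},\\
v_t&=\frac1n\sum_{i=1}^nk_i+\frac1{pn}\sum_{i\in S_t}\big(R_i(y_t)-k_i\big),\\
z_t&=\operatorname{prox}_{\eta r}(z_{t-1}-\eta v_t),\\
x_t&=y_t+a(z_t-z_{t-1}).
\end{aligned}\tag{2}
$$

It returns $x^j=T^{-1}\sum_{t=1}^Tx_t$. The final output is $\hat x=x^J$.

In each step, every agent tosses an independent public coin with heads probability $p=\min\{1,b/n\}$, and $S_t$ is the set of agents with heads. The *report* $R_i$ is defined in Section III-C. A *snapshot at $x$* is an extra round that sets the anchor $\tilde x$ to $x$ and stores $k_i=R_i(x)$ for all $i$. In (2), $\tilde x_t$ is the current anchor.

The levels are grouped into *stages*. Each stage has an integer $K$ and a noise scale $\sigma$. Levels $1,\dots,j_0$ form the *warm-up stage*, which takes no snapshots and uses

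$$k_i=0,\quad d=0,\quad b=\sqrt{\kappa_j},\quad T=\lceil64\sqrt{\kappa_j}\rceil,\quad K=1,\quad q\sigma^2=c^2.$$

The remaining levels are grouped as follows.

- **Case I ($s>2^{-13}$).** Each level is a stage.
- **Case II ($s\le2^{-13}$).** Let $H=\lfloor\log_2(1/s)\rfloor-11\ge2$. In both modes $J-H>j_0$. The last $H$ levels form one stage. The levels $j_0+1,\dots,J-H$ are cut into stages of $\lfloor H/2\rfloor$ levels, one of which may be shorter.

Let $N=\min\{\lceil64\sqrt\kappa\rceil,\lceil\sqrt n\rceil\}$. A stage that follows level $j'$ begins with a snapshot at $x^{j'}$. Its level $j=j'+l$ uses

$$K=\Big\lceil\frac{64\sqrt{\kappa_j}}N\Big\rceil,\quad T=KN,\quad b=8N2^l,\quad d=\frac8b,\quad q\sigma^2=\mu N\sqrt{\kappa_j}\,\varepsilon_{j'}.\tag{3}$$

The $T$ steps form $K$ blocks of length $N$. After each block except the last, a snapshot is taken at the average of that block's points $x_t$. In Case II we have $\kappa_j=\kappa$ and $K=1$, so a stage keeps one anchor throughout. In both cases, $\kappa_j$, $K$ and $\sigma$ are constant within such a stage, and the stage has $K$ snapshots.

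### B. Differential privacy

An activated agent releases $\nabla h_i(y)+\zeta$ with fresh Gaussian noise $\zeta$. In a snapshot, the covariance of $\zeta$ is $\sigma^2I$. In a step of (2), it is

$$\sigma^2(1+k/K)^2I,\tag{4}$$

where $k$ is the agent's number of earlier heads in the current stage. Thus an agent that is sampled unusually often adds more noise.

### C. Capping the activations

In **Mode G**, the report is $R_i(y)=\nabla f_i(y)+\zeta$. Let $Q$ be the least integer such that an agent gets more than $Q$ heads with probability at most $1/(2n)$. All coins are drawn in advance, and they are redrawn until no agent has more than $Q$ heads.

This costs an additive $\ln n$ in the PLF. **Mode S** avoids that cost by letting some agents stop early. Its run has one or two *phases*. The first phase is the whole run in Case I. In Case II, the last stage is a separate second phase.

For a given phase, let $\chi_i$ be the total number of heads of agent $i$. Let $Q$ be the least integer such that $\mathbb P(\chi_i>Q)$ is at most $1/(2A)$ in the first phase, or at most $1/2$ in the second. Define

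$$W_i=\frac{\mathbf 1\{\chi_i\le Q\}}{\mathbb P(\chi_i\le Q)},\qquad w_i=\mathbb E[W_i\mid\text{coins of the earlier rounds}].\tag{5}$$

Then $0\le W_i\le2$ and $\mathbb EW_i=1$. The variance of $W_i$ is at most $1/A$ in the first phase and at most $1$ in the second. Agent $i$ can compute $w_i$ from the round number and its own count of heads.

In the first phase, the report is

$$R_i(y)=w_i\big(\nabla h_i(y)+\zeta\big).$$

In the second phase, let $\omega_i$ be the value of $W_i$ from the first phase, which is now known. The opening snapshot stores $k_i=\omega_i(\nabla f_i(\tilde x)+\zeta)$. The later reports use the weights (5) of the new phase:

$$R_i(y)=k_i+w_i\big(\omega_i(\nabla f_i(y)+\zeta)-k_i\big).$$

Once an agent has more than $Q$ heads, $w_i=0$ and its report no longer uses its data. Hence, apart from snapshots, it is activated at most $Q+1$ times in a phase.

### D. Decentralized implementation via relay communication

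The baton carries the public seed and $O(1)$ vectors: the iterates, the anchor, $\sum_ik_i$ and running sums. Agent $i$ stores $k_i$ and its counters. In each round, the baton delivers the query point to the selected agents and then collects their reports. These agents can therefore compute concurrently.

A tour of a spanning tree costs $O(n)$ transmissions. Alternatively, each selected agent can be reached within $\mathrm{diam}$ transmissions, where $\mathrm{diam}$ is the diameter of the graph. Let $P$ and $R$ denote the bounds on PLF and rounds proved below. By Lemma 1, the expected communication is $O(\min\{nR,\ \mathrm{diam}\cdot nP\})$.

### E. Discussion

Recursion (2) is a minibatch version of the anchored acceleration in [8], [9]. Reusing the same noisy snapshot in both terms of $v_t$ follows [10]. Gradual smoothing comes from [15], and its use for finite sums from [12]. Keeping one anchor for a long time when $n\gg\kappa$ is the idea of [11]. Noise indexed by a local counter appears in [1].

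The weighting (5) is the new ingredient. Under it, the algorithm minimizes the objective of those agents that will end up within the cap, although it does not yet know who they are.

## IV. Convergence analysis

### A. Concise formulation of DP-CARE

We first record some properties of the schedule. Let $P_0=\ln(\Delta/\varepsilon)/\ln(1+s^{-1/2})$ in Mode G, and $P_0=\Phi(A,s)$ in Mode S.

**Lemma 1.**

(a) After the warm-up, $N\lesssim\sqrt{\kappa_j}$ and $b\le16n$. In Case II, $b\le n$. Every stage of the form (3) satisfies $N^2\varepsilon_{j'}\gtrsim n\varepsilon$.

(b) An agent's expected number of heads in a stage is $O(K)$. In Case II it is $O(\sqrt s)$, except in the last stage.

(c) The number of rounds is $O(\sum_{j\le J}\sqrt{\kappa_j})$. The sum of $K$ over all stages is $O(P_0)$.

(d) The PLF is $O(P_0+\ln n)$ in Mode G and $O(P_0)$ in Mode S.

*Proof.* See Appendix A. ∎

We analyze (2) as a method for the random objective $\varphi+r$, where $\varphi=\frac1n\sum_i\varphi_i$ and

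$$\varphi_i=\begin{cases}f_i&\text{in Mode G},\\ W_ih_i&\text{in the first phase},\\ W_i\omega_if_i+(1-W_i)\langle k_i,\cdot\rangle&\text{in the second phase}.\end{cases}$$

For every outcome, $\varphi_i$ is convex and $M$-smooth. Let $\mathcal F_{t-1}$ be generated by the coins and noises of all rounds before step $t$. In Mode S, $\varphi$ depends on future coins, so it need not be $\mathcal F_{t-1}$-measurable. In Mode G, the next two lemmas refer to independent coins, before any redrawing.

**Lemma 2.** At level $j$, the error $e_t=\nabla\varphi(y_t)-v_t$ satisfies $\mathbb E[e_t\mid\mathcal F_{t-1}]=0$ and

$$\mathbb E\|e_t\|^2\le2Md\,\mathbb ED_\varphi(\tilde x_t,y_t)+C\mu\sqrt{\kappa_j}\,\varepsilon_j .$$

*Proof.* See Appendix B. ∎

**Lemma 3.** Let $u\in X^*$ be square integrable and determined before level $j$, and let $\tau\ge0$. For a random point $X$, put

$$G(X)=\mathbb E[(\varphi+r)(X)-(\varphi+r)(u)]+\tau .$$

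Suppose that $G\ge0$ and $G(x^{j-1})\ge\frac\mu4\mathbb E\|x^{j-1}-u\|^2$. If $j$ is the $l$-th level of its stage, then

$$G(x^j)\le\tfrac18G(x^{j-1})+\tfrac1{16}2^{-l}G(x^{j-l})+\tau+C\varepsilon_j .$$

The second term is absent during the warm-up.

*Proof.* See Appendix C. ∎

### B. Linear convergence rate

**Theorem 1.** Under Assumptions 1 and 2, Mode G satisfies

$$\frac\mu2\,\mathbb E\operatorname{dist}^2(x^j,X^*)\le\mathbb EF(x^j)-F^*\le C2^{-j}\Delta,\qquad j\le J.$$

It reaches error $O(\varepsilon)$ in $O(\sqrt\kappa\ln(\Delta/\varepsilon))$ rounds, with

$$\mathrm{PLF}=O\left(\frac{\ln(\Delta/\varepsilon)}{\ln(1+\sqrt{n/\kappa})}+\ln n\right).$$

*Proof.* First take independent coins. Apply Lemma 3 with $\tau=0$ and with $u$ the projection of $x^{j-1}$ onto $X^*$. For $\Gamma_j=\mathbb EF(x^j)-F^*$, this gives

$$\Gamma_j\le\tfrac18\Gamma_{j-1}+\tfrac1{16}2^{-l}\Gamma_{j-l}+C\varepsilon_j.\tag{6}$$

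If $\Gamma_i\le C'\varepsilon_i$ for all $i<j$, the right side is at most $(\frac5{16}C'+C)\varepsilon_j$. Hence $\Gamma_j\lesssim\varepsilon_j$ by induction.

By a union bound, redrawing conditions on an event of probability at least $1/2$. Since $F-F^*\ge0$, this at most doubles the expected error. The counts follow from Lemma 1. ∎

Under Assumption 3, the additive $\ln n$ disappears and the logarithmic factor becomes smaller.

**Theorem 2.** Under Assumptions 1 and 3, Mode S satisfies $\mu\,\mathbb E\|x^j-x^*\|^2\le C2^{-j}\Delta$ for $j\le J$. In particular, $\mu\,\mathbb E\|\hat x-x^*\|^2\le C\varepsilon$. On every run,

$$\mathrm{PLF}=O\big(\Phi(A,s)\big),\qquad\text{rounds}=O\big(\Phi(nA,\kappa)\big).$$

*Proof.* See Appendix D. ∎

Running the algorithm with target $\varepsilon/C$ gives error at most $\varepsilon$ and changes none of these orders.

## V. Privacy analysis

**Lemma 4.** For every fixed $y$, the sensitivity of $\nabla h_i(y)$ is at most $2c/m$.

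*Proof.* Replacing one record changes $f_i$ to a function $f_i'$ such that $f_i-f_i'$ is $(2c/m)$-Lipschitz. This settles the case $h_i=f_i$.

For an envelope, let $z=\operatorname{prox}_{f_i/\beta}y$ and $z'=\operatorname{prox}_{f_i'/\beta}y$. Adding the two strong convexity inequalities gives

$$\beta\|z-z'\|^2\le(f_i-f_i')(z')-(f_i-f_i')(z)\le\frac{2c}m\|z-z'\|.$$

The two gradients differ by $\beta(z'-z)$, which proves the claim. ∎

**Theorem 3.** Under Assumption 1, both modes of DP-CARE are $\rho$-zCDP with $\rho=O(\rho_*)$.

*Proof.* Fix all public coins. Their law does not depend on the data, so a bound that is uniform in the coins suffices. The activations, weights and noise scales are now fixed, and each query point is a function of earlier releases.

A record affects only the releases of its owner. By Lemma 4, (4) and Proposition 1, one stage costs at most

$$\frac{2c^2}{m^2\sigma^2}\Big(K+\sum_{k\ge0}(1+k/K)^{-2}\Big)\le\frac{6Kc^2}{m^2\sigma^2}.$$

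For the warm-up, this is $6q/m^2\le6\rho_*$. For a stage of the form (3), Lemma 1(a) gives $K\lesssim\sqrt{\kappa_j}/N$, so the cost is $O(qc^2/(m^2\mu N^2\varepsilon_{j'}))$. These bounds at least double from one stage to the next. The last one is $O(\rho_*)$ by Lemma 1(a). ∎

*Remark 2.* Theorem 3 has no factor that depends on the PLF or on $\kappa$. If the budget $\rho$ is prescribed and $m^2\rho\ge Cq$, Mode S reaches error $O(qc^2/(\mu nm^2\rho))$. Its PLF is then $O(m\sqrt{\rho/q})$ for all $n$ and $\kappa$.

## VI. Communication and privacy budget

We now show that these guarantees cannot be improved in the model of Section II-B.

**Theorem 4.** Let $r=\frac\mu2\|\cdot\|^2$ and $A\ge3$. Suppose that a $\rho$-zCDP algorithm satisfies $\mu\,\mathbb E\|\hat x-x^*\|^2\le\varepsilon$ on every input that obeys Assumption 1.

(a) Its budget satisfies $\rho\ge\min\{\rho_*/32,\ q/4\}$.

(b) If $q\ge C(nA)^{3/2}\ln\big(nA(1+m^2\rho)\big)$, then its PLF is $\Omega(\Phi(A,s))$ and its number of rounds is $\Omega(\Phi(nA,\kappa))$.

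*Proof.* See Appendix E. ∎

The budget enters (b) only through a logarithm. A budget much larger than $\rho_*$ therefore does not permit a smaller PLF. For $\rho\asymp\rho_*$ we have $m^2\rho\asymp qA$, and the condition holds once $q\ge C'(nA)^{3/2}\ln(nA)$. If also $A\le m^2$, then DP-CARE is optimal in all three resources at once.

The orders of the budget and of the rounds are familiar from [4] and [16]. We prove them in the present model to show that the optimal PLF costs nothing in either resource.

For fixed $n$ and $\kappa$ and small $\varepsilon$, we have $\Phi(A,s)\asymp\ln(1/\varepsilon)/\ln(1+\sqrt{n/\kappa})$. The leading term in Theorem 1 is thus optimal among dimension-free bounds.

**Table I.** Guarantees for smooth problems. The row for [10] is its gradient complexity with initial gap $c^2/\mu$; that bound concerns noisy gradients and is not a privacy statement.

| Algorithm | Activations per agent | Rounds |
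|---|---|---|
| DP-RECAL [1], $\kappa$ fixed | $O(\ln\frac1\varepsilon)$ | $O(n\ln\frac1\varepsilon)$ |
| Full participation [4], [5] | $\widetilde O(\sqrt\kappa)$ | $\widetilde O(\sqrt\kappa)$ |
| Noisy accelerated SVRG [10] | $O((1+\sqrt s)\ln(nA))$ on average | $O((n+\sqrt{n\kappa})\ln(nA))$ |
| **DP-CARE** | $O(\Phi(A,s))$ on every run | $O(\Phi(nA,\kappa))$ |
| **Lower bound** | $\Omega(\Phi(A,s))$ | $\Omega(\Phi(nA,\kappa))$ |

For fixed $\kappa$ and small $\varepsilon$, DP-CARE divides the PLF reported in [1] by $\ln n$ and the number of rounds by $n$. By Section III-D, its communication remains $O(n\ln(1/\varepsilon))$ on every connected graph.

## VII. Conclusion

We have determined the optimal PLF of high-dimensional private decentralized optimization with a strongly convex regularizer. One relay algorithm attains it together with the optimal privacy budget and the optimal number of parallel rounds. Under quadratic growth, the algorithm has the optimal asymptotic rate per activation.

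Its parameters do not depend on the topology. Unlike those of DP-RECAL, however, they use common bounds on $L$ and $\mu$. It remains open whether the additive $\ln n$ in Theorem 1 is necessary, and what the optimal PLF is in low dimension.

## Appendix A. Proof of Lemma 1

(a) After the warm-up, $\kappa_j\ge\min\{\kappa,n\}$, so $N\le65\sqrt{\kappa_j}$.

In Case I, $N\asymp\sqrt n$ and $b=16N\le16n$. Also $\varepsilon_{j'}\ge\varepsilon_{J-1}>\varepsilon$.

In Case II, $N=\lceil64\sqrt\kappa\rceil$ and $2^{-12}/s\le2^H\le2^{-11}/s$. Hence $b\le520\sqrt\kappa\,2^H\le n$, and $N^2\varepsilon_{j'}\ge N^22^H\varepsilon_J\gtrsim n\varepsilon$.

(b) A level contributes at most $Tb/n$ expected heads. The warm-up therefore contributes at most $\sum_{j\le j_0}65\cdot2^j/n\le130\min\{s,1\}$.

A later stage with $l$ levels contributes at most $16KN^22^l/n$. This is $O(K)$ in Case I and $O(s2^l)$ in Case II. In Case II we have $2^l\le1/s$ in the last stage and $2^l\le s^{-1/2}$ in the others.

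(c) By (a), level $j$ uses $O(\sqrt{\kappa_j})$ rounds, including snapshots.

In Case I, the sum of $K$ is $O(1+\sum_j\sqrt{\kappa_j/n})$. In Mode G this is $O(\sqrt s\,J)=O(P_0)$. In Mode S, splitting the sum at $2^j=\kappa$ gives

$$\sum_{j\le J}\sqrt{\min\{\kappa,2^j\}}\lesssim\Phi(nA,\kappa),\tag{7}$$

and $\Phi(nA,\kappa)/\sqrt n\asymp\Phi(A,s)$ for $s>2^{-13}$.

In Case II we have $K=1$ and $H\asymp\ln(1/s)$. There are $O(1+(J-H-j_0)/H)$ stages. In Mode G this is $O(P_0)$, because $J\ge H$. In Mode S it is $O(P_0)$, because $J-H-j_0\le\log_2A+14$.

(d) Snapshots account for $O(P_0)$ activations by (c), so it remains to bound the caps. If $\chi$ is a sum of independent Bernoulli variables with mean $\Lambda$, then for every integer $Q\ge1$,

$$\mathbb P(\chi\ge Q)\le\Lambda^Q/Q!\le(e\Lambda/Q)^Q.$$

By (b) and (c), $\Lambda=O(P_0)$. This gives $Q=O(P_0+\ln n)$ in Mode G. In Mode S, Case I, it gives $Q=O(P_0+\ln A)=O(P_0)$.

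In the first phase of Case II, $\Lambda=O(P_0\sqrt s)$. For $Q\ge CP_0$, the tail is then at most $s^{Q/2}\le1/(2A)$. In the second phase, $\Lambda=O(1)$ and hence $Q=O(1)$. ∎

## Appendix B. Proof of Lemma 2

Let $\bar R_i$ be the report $R_i(y_t)$ with its fresh noise set to zero. Both $\bar R_i$ and $k_i$ are $\mathcal F_{t-1}$-measurable. By (5),

$$\bar R_i=\mathbb E[\nabla\varphi_i(y_t)\mid\mathcal F_{t-1}].$$

Thus $v_t$ and $\nabla\varphi(y_t)$ have the same conditional mean $\frac1n\sum_i\bar R_i$. This proves the first claim.

Given $\mathcal F_{t-1}$, the remaining coins and noises of different agents are independent. By Lemma 1(b), the counter in (4) satisfies $\mathbb E(1+k/K)^2=O(1)$. Moreover, the weights are bounded, $(1-p)/(pn)\le1/b$, and $pn\ge b/16$.

Write $\operatorname{av}$ for the average over $i$. Centering both $v_t$ and $\nabla\varphi(y_t)$ at their common conditional mean gives

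$$\mathbb E\|e_t\|^2\le\frac2b\operatorname{av}\mathbb E\|\bar R_i-k_i\|^2+\frac2n\operatorname{av}\mathbb E\|\nabla\varphi_i(y_t)-\bar R_i\|^2+\frac{Cq\sigma^2}b.\tag{8}$$

*Warm-up.* Every term of (8) is $O(c^2/b)$, and $c^2/b=\mu\sqrt{\kappa_j}\,\varepsilon_j$.

*First phase after the warm-up.* Let $w_i^0$ and $\zeta_i^0$ be the weight and noise of the latest snapshot. Then

$$\bar R_i-k_i=[\nabla\varphi_i(y_t)-\nabla\varphi_i(\tilde x_t)]+(w_i-W_i)\nabla h_i(y_t)-(w_i^0-W_i)\nabla h_i(\tilde x_t)-w_i^0\zeta_i^0.$$

Both $\mathbb E(w_i-W_i)^2$ and $\mathbb E(w_i^0-W_i)^2$ are at most $\operatorname{Var}W_i\le1/A$, and $\|\nabla h_i\|\le c$. By (1) and (8),

$$\mathbb E\|e_t\|^2\le\frac{16M}b\,\mathbb ED_\varphi(\tilde x_t,y_t)+\frac Cb\Big(\frac{c^2}A+q\sigma^2\Big).\tag{9}$$

The same computation with $W_i=w_i=1$ covers Mode G.

*Second phase.* Let $Z_i=\omega_i\nabla f_i(y_t)-k_i$, which is $\mathcal F_{t-1}$-measurable. Then $\bar R_i-k_i=w_iZ_i$ and $\nabla\varphi_i(y_t)-\bar R_i=(W_i-w_i)Z_i$.

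We have $b\le n$ and $\mathbb E[w_i^2+(W_i-w_i)^2\mid\mathcal F_{t-1}]=\mathbb E[W_i^2\mid\mathcal F_{t-1}]$. The first two terms of (8) therefore sum to at most $\frac2b\operatorname{av}\mathbb E\|W_iZ_i\|^2$. Since

$$W_iZ_i=\nabla\varphi_i(y_t)-\nabla\varphi_i(\tilde x_t)-W_i\omega_i\zeta_i^0,$$

inequality (9) follows again from (1).

It remains to simplify (9). We have $16M/b=2Md$. By Lemma 1(a),

$$c^2/A=\mu n\varepsilon\lesssim\mu N^2\varepsilon_{j'}\lesssim q\sigma^2.$$

Finally, (3) gives $q\sigma^2/b=\mu\sqrt{\kappa_j}\,\varepsilon_j/8$. ∎

## Appendix C. Proof of Lemma 3

All iterates have finite second moments, because the loss gradients and weights are bounded and the proximal map is nonexpansive. Note that $a+d\le1$, $aT\ge16$ and $a/(2\eta)=a^2M=\mu/4$.

Let $\delta_t=z_t-z_{t-1}$. Then

$$x_t=y_t+a\delta_t=(1-a-d)x_{t-1}+d\tilde x_t+az_t.$$

For every outcome, smoothness and convexity give

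$$
\begin{aligned}
\varphi(x_t)\le{}&(1-a-d)\varphi(x_{t-1})+d\big[\varphi(\tilde x_t)-D_\varphi(\tilde x_t,y_t)\big]\\
&+a\varphi(u)+a\langle\nabla\varphi(y_t),z_t-u\rangle+\tfrac12a^2M\|\delta_t\|^2.
\end{aligned}
$$

Optimality of the proximal step gives

$$a\big[\langle v_t,z_t-u\rangle+r(z_t)-r(u)\big]\le a^2M\big(\|z_{t-1}-u\|^2-\|z_t-u\|^2-\|\delta_t\|^2\big).$$

Add these inequalities and use the convexity of $r$. The terms involving $e_t$ and $\delta_t$ are

$$a\langle e_t,z_t-u\rangle-\tfrac12a^2M\|\delta_t\|^2\le a\langle e_t,z_{t-1}-u\rangle+\frac{\|e_t\|^2}{2M}.$$

Up to this point every inequality holds pathwise, so the dependence of $\varphi$ on future coins is harmless.

Now take expectations. The vector $z_{t-1}-u$ is $\mathcal F_{t-1}$-measurable, so the last inner product has mean zero by Lemma 2. The Bregman term of Lemma 2 cancels the one above. Since $\mu\sqrt{\kappa_j}/M=a$, we obtain

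$$
\begin{aligned}
G(x_t)\le{}&(1-a-d)G(x_{t-1})+dG(\tilde x_t)+a(\tau+C\varepsilon_j)\\
&+\tfrac\mu4\,\mathbb E\big[\|z_{t-1}-u\|^2-\|z_t-u\|^2\big].
\end{aligned}
$$

After the warm-up, the first block uses the anchor $x^{j-l}$, and each later anchor is the average of the preceding block. By convexity and $G\ge0$,

$$\sum_{t=1}^TG(\tilde x_t)\le NG(x^{j-l})+\sum_{t=1}^TG(x_t).$$

Summing over $t$ and using both hypotheses on $G$ gives

$$a\sum_{t=1}^TG(x_t)\le2G(x^{j-1})+dN\,G(x^{j-l})+aT(\tau+C\varepsilon_j).$$

Here $dN=2^{-l}$, except in the warm-up, where $d=0$. Divide by $aT\ge16$ and apply convexity to $x^j$. ∎

## Appendix D. Proof of Theorem 2

The counts follow from Lemma 1 and (7). We prove the error bound.

*First phase.* Choose $g_i\in\partial f_i(x^*)$ with $-\frac1n\sum_ig_i\in\partial r(x^*)$. Define

$$\tilde F=\frac1n\sum_iW_if_i+r,\qquad \xi=\frac1n\sum_i(W_i-1)g_i,$$

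and let $D_i(x)=f_i(x)-f_i(x^*)-\langle g_i,x-x^*\rangle\ge0$. Strong convexity of $r$ gives, for all $x$,

$$
\begin{aligned}
\tilde F(x)-\tilde F(x^*)&\ge\operatorname{av}W_iD_i(x)+\langle\xi,x-x^*\rangle+\tfrac\mu2\|x-x^*\|^2\\
&\ge\operatorname{av}W_iD_i(x)+\tfrac\mu4\|x-x^*\|^2-\|\xi\|^2/\mu.
\end{aligned}
$$

The $W_i$ are independent and the $g_i$ are deterministic. Hence $\mathbb E\|\xi\|^2\le c^2/(nA)=\mu\varepsilon$. Put $\Gamma(X)=\mathbb E[\tilde F(X)-\tilde F(x^*)]+\varepsilon$. For every random point $X$,

$$\Gamma(X)\ge\mathbb E\operatorname{av}W_iD_i(X)+\tfrac\mu4\,\mathbb E\|X-x^*\|^2.\tag{10}$$

At level $j$, the envelope bound and $W_i\le2$ give $\tilde F-\varepsilon_j\le\varphi+r\le\tilde F$. Take $u=x^*$ and $\tau=\varepsilon+\varepsilon_j\le3\varepsilon_j$ in Lemma 3. Then $\Gamma\le G\le\Gamma+2\varepsilon_j$, and the hypotheses of the lemma follow from (10). Thus $\Gamma_j=\Gamma(x^j)$ satisfies (6).

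Since $x^0$ minimizes $r$,

$$F(x^0)-F^*\le c\|x^0-x^*\|-\tfrac\mu2\|x^0-x^*\|^2\le\Delta .$$

Together with $\mathbb EW_i=1$, this gives $\Gamma_0\le2\Delta$. The induction after (6) now yields $\Gamma_j\lesssim\varepsilon_j$ throughout the first phase. By (10), this finishes Case I.

*Second phase.* The anchor is $\tilde x=x^{J-H}$. We have $\Gamma(\tilde x)\lesssim\varepsilon_{J-H}\asymp\varepsilon/s$, and (3) gives $q\sigma^2\lesssim\mu n\varepsilon$. The old weights are now called $\omega_i$. The new weights $W_i$ are independent of the past. Let

$$\xi'=\nabla\varphi(x^*)-\nabla f(x^*)=\xi+\frac1n\sum_i(W_i-1)\big(\omega_i\nabla f_i(x^*)-k_i\big).$$

By independence, $\operatorname{Var}W_i\le1$, $\omega_i\le2$, (1) and (10),

$$\mathbb E\|\xi'\|^2\le\mu\varepsilon+\frac{4L\,\Gamma(\tilde x)+4q\sigma^2}n\lesssim\mu\varepsilon .$$

Take $u=x^*$ and $\tau=\mathbb E\|\xi'\|^2/\mu=O(\varepsilon)$ in Lemma 3. As above, convexity of $\varphi$ and strong convexity of $r$ imply $G(X)\ge\frac\mu4\mathbb E\|X-x^*\|^2$ for every $X$.

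The new weights have mean one and are independent of $\tilde x$, $\omega_i$ and $k_i$. Therefore

$$G(\tilde x)=\Gamma(\tilde x)-\varepsilon+\tau\lesssim\varepsilon_{J-H}.$$

The numbers $G(x^j)$ satisfy (6) for $j>J-H$. The same induction, started at level $J-H$, gives $G(x^j)\lesssim\varepsilon_j$. ∎

## Appendix E. Proof of Theorem 4

Symbols introduced in this appendix are local to it. Mutual information is measured in nats.

### Part (a)

We use the conditional independence argument known from private summation [19]. Let $k\le m$ be a positive integer with $k^2\rho\le q/4$. Draw independent uniform vectors $v_i\in\{\pm q^{-1/2}\}^q$. Agent $i$ holds $k$ copies of the loss $c\langle v_i,x\rangle$ and $m-k$ zero losses. Then

$$x^*=-\frac{ck}{\mu mn}\sum_iv_i.$$

Let $\Pi$ be the transcript. Proposition 1 and the convexity of relative entropy give $I(v_i;\Pi)\le k^2\rho$. The coordinates of $v_i$ are independent, so Pinsker's inequality, applied to each of them, yields

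$$\mathbb E\|\mathbb E[v_i\mid\Pi]\|^2\le2k^2\rho/q\le1/2.$$

The likelihood of $\Pi$ is a product of one factor per agent. Hence the $v_i$ remain independent given $\Pi$, and their conditional variances add. It follows that $\varepsilon\ge c^2k^2/(2\mu nm^2)$, that is, $k^2\le2m^2/A$.

Suppose that $\rho\le q/4$, and take $k=\min\{m,\lfloor\sqrt{q/(4\rho)}\rfloor\}$. The value $k=m$ is impossible because $A\ge3$. Therefore $k^2\ge q/(16\rho)$, and $\rho\ge qA/(32m^2)=\rho_*/32$.

### Part (b)

We split a chain of couplings between two parties, as in [12], [16]. The directions of the chain are hidden in an instance of pointer chasing [17]. Pointer chasing was used for local privacy in [18].

Let a *party* consist of $g$ agents, where $g=1$ or $g=\lfloor n/2\rfloor$. Put $n'=n/g$, $A'=c^2/(\mu n'\varepsilon)$ and $s'=\kappa/n'$. We show that if each party speaks in at most $P$ rounds, then

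$$P\gtrsim\Phi(A',s').\tag{11}$$

For $g=1$, this is the PLF bound. For $g=\lfloor n/2\rfloor$, we have $2\le n'\le3$, and it is the bound on rounds.

If $L=\infty$, we restrict attention to smooth losses with $s'=A'$, which leaves $\Phi(A',s')$ unchanged. We may also assume $1\le P\le\sqrt{A'}$. Indeed, (11) is immediate for larger $P$. If $P=0$, the output ignores the parties' data, and two opposite linear losses force an error larger than $\varepsilon$.

**Step 1: the instance.** Form $\lfloor n'/2\rfloor\ge n'/4$ pairs of parties, and give each pair its own block of coordinates. All records of a party equal one loss. Unused agents have zero losses.

Measure $x$ in units of $c/(\mu n')$ and losses in units of $c^2/(\mu n')$. The losses must then be $1$-Lipschitz and $s'$-smooth. Each pair minimizes

$$h_{\rm odd}(x)+h_{\rm even}(x)+\tfrac12\|x\|^2\tag{12}$$

on its block. In these units, the accuracy requirement reads $\frac1{n'}\mathbb E\|\hat x-x^*\|^2\le1/A'$.

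Fix $\lambda\in(0,1)$ with $4\lambda\le s'(1-\lambda)^2$. Put

$$K=2P+1,\qquad T=K+\Big\lceil\frac1{1-\lambda}\Big\rceil,\qquad \alpha=\frac{1-\lambda}4,$$

$$t_j=\lambda^{j-1}\sqrt{(1-\lambda)^3/2},\qquad \psi_j=\sum_{i=j}^Tt_i\le\frac{t_j}{1-\lambda}.$$

Let $V=\lceil CT^4(1+n^2m^2\rho)\rceil$. In dimension $q'=\lceil4\alpha^{-2}\ln V\rceil$ there are unit vectors $u_1,\dots,u_V$ with $|\langle u_b,u_{b'}\rangle|\le\alpha$ for $b\ne b'$. This follows from Hoeffding's inequality for random sign vectors and a union bound.

For each pair, draw independent uniformly random maps $\pi_1,\dots,\pi_T$ from $\{1,\dots,V\}$ to itself. Set $p_0=1$ and $p_j=\pi_j(p_{j-1})$. Write the pair's block as $x=(x_1,\dots,x_T)$ with $x_j\in\mathbb R^{q'}$. Define

$$\mathcal C_1=\{x:\langle u_{p_1},x_1\rangle\ge t_1+\psi_1/s'\},$$

$$\mathcal C_j=\{x:\langle u_b,x_{j-1}\rangle-\langle u_{\pi_j(b)},x_j\rangle\le o_j\ \text{ for all }b\},\qquad 2\le j\le T,$$

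where $o_j=t_{j-1}-t_j-2\psi_j/s'$. The condition on $\lambda$ gives $o_j\ge2\alpha t_{j-1}$.

The first party holds the odd maps. Its loss $h_{\rm odd}$ is the $s'$-smooth Moreau envelope of the distance to $\bigcap_{j\text{ odd}}\mathcal C_j$. The second party holds the even maps, and $h_{\rm even}$ is defined in the same way. These losses are admissible. At points within distance $1/s'$ of the relevant set, the gradient is $s'$ times the difference between the point and its projection.

**Step 2: the minimizer.** We claim that (12) is minimized at $x^*=(t_ju_{p_j})_{j\le T}$.

For $j\ge2$, project $x^*$ onto the half-space of $\mathcal C_j$ indexed by $b=p_{j-1}$. This replaces components $j-1$ and $j$ by

$$(t_{j-1}-\psi_j/s')u_{p_{j-1}}\quad\text{and}\quad(t_j+\psi_j/s')u_{p_j}.$$

Both coefficients are nonnegative. For every other $b$, the left side of the constraint is then at most $\alpha(t_{j-1}+t_j)\le o_j$. So this point is the projection onto $\mathcal C_j$. The projection onto $\mathcal C_1$ adds $(\psi_1/s')u_{p_1}$ to the first component.

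Sets of the same parity constrain disjoint components, so these projections combine. Moreover,

$$2\sum_j\psi_j^2\le\frac{2t_1^2}{(1-\lambda)^3}=1.$$

Hence $x^*$ lies within distance $1/s'$ of both intersections. The $j$-th component of the gradient of (12) at $x^*$ is therefore $(-\psi_j+\psi_{j+1}+t_j)u_{p_j}=0$, where $\psi_{T+1}=0$. This proves the claim.

**Step 3: late pointers stay hidden.** Consider one pair and fix the data of all other agents. List the messages within each round party by party. Since each party speaks in at most $P$ rounds, the transcript splits into consecutive pieces $B_1,\dots,B_K$, some possibly empty. Given the earlier pieces, $B_k$ depends only on the odd maps when $k$ is odd, and only on the even maps when $k$ is even. Let $B_k$ be empty for $k>K$.

Put $Z_k=(B_1,\dots,B_k,p_1,\dots,p_k)$. Proposition 1 bounds the information in the transcript by $n^2m^2\rho$. Hence

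$$I(\pi_1,\dots,\pi_T;Z_k)\le I_0:=n^2m^2\rho+T\ln V.$$

The pair $(B_{k+1},p_{k+1})$ is generated from $Z_k$ and the maps of one party. By induction on $k$, the odd and even maps are independent given $Z_k$. For the same reason, $\pi_{k+2}$ has the same law given $Z_{k+1}$ as given $Z_k$.

Let $\theta_k$ be the expected total variation distance between the law of $p_{k+1}$ given $Z_k$ and the uniform law. Then $\theta_0=0$. Let $\beta(b,Z_k)\in[0,1]$ be the total variation distance between the law of $\pi_{k+2}(b)$ given $Z_k$ and the uniform law. For $k\le T-2$,

$$\theta_{k+1}=\mathbb E\beta(p_{k+1},Z_k)\le\theta_k+\frac1V\sum_b\mathbb E\beta(b,Z_k)\le\theta_k+\sqrt{\frac{I_0}{2V}}.$$

The last step uses Pinsker's and Jensen's inequalities. It also uses $\sum_bI(\pi_{k+2}(b);Z_k)\le I_0$, which holds because the entries of $\pi_{k+2}$ are independent. With $C$ large in the definition of $V$, we obtain $\theta_k\le1/4$ for all $k<T$.

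For $j>K$, the variable $Z_{j-1}$ contains the whole transcript. Any guess of $p_j$ from the transcript is thus correct with probability at most $1/V+1/4\le1/2$.

Take as the guess the index of the vector $u_b$ nearest to $\hat x_j/t_j$. The vectors $u_b$ are at least $1$ apart, so a wrong guess implies $\|\hat x_j-x_j^*\|\ge t_j/2$. The expected squared error on the block is therefore at least

$$\frac18\sum_{j=K+1}^Tt_j^2\ge\frac18\cdot\frac{(1-\lambda)^3}2\,\lambda^{2K}\,\frac{1-e^{-2}}{2(1-\lambda)}\ge\frac{(1-\lambda)^2\lambda^{2K}}{40}.$$

Summing over the pairs gives $1/A'\ge(1-\lambda)^2\lambda^{2K}/160$. Since $2K\le6P$,

$$6P\ln\frac1\lambda\ge\ln\frac{A'(1-\lambda)^2}{160}.\tag{13}$$

**Step 4: the choice of $\lambda$.** If $A'<10^4$, then (11) follows from $P\ge1$. Assume that $A'\ge10^4$.

If $s'\le16$, take $\lambda=s'/32$. Then (13) gives $6P\ln(32/s')\ge\ln(A'/640)\ge\frac14\ln A'$. Together with $P\ge1$, this proves (11).

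If $s'>16$, take $s''=\min\{s',A'/200\}\ge16$ and $\lambda=1-2/\sqrt{s''}$. Then $\ln(1/\lambda)\le4/\sqrt{s''}$, and (13) gives

$$P\ge\frac{\sqrt{s''}}{24}\ln\frac{A'}{40s''}\gtrsim\Phi(A',s').$$

Both choices satisfy $4\lambda\le s'(1-\lambda)^2$ and $1/(1-\lambda)\le\sqrt{A'}$. Hence $T=O(\sqrt{A'})$, and the construction uses at most

$$n'Tq'=O\big((nA)^{3/2}\ln(nA(1+m^2\rho))\big)$$

coordinates. It therefore fits in $\mathbb R^q$. ∎
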